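# Asymptotic Normality of Multivariate Conditional Quantile Efficiency Scores: A Direct Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daouia and Simar (2004) proved that the empirical $\alpha$-quantile efficiency score of a fixed unit is asymptotically normal, for any numbers of inputs and outputs. They assume an i.i.d. sample, a fixed order $0<\alpha<1$, a conditioning event of positive probability, and a nonzero derivative of the radial conditional distribution at the quantile. We give a short proof under the same assumptions. Given the number of comparable firms, the distribution function of the estimator is a ratio of two integrals, and the mean value theorem puts their integrand in Gaussian form. The only limit theorems used are the law of large numbers for a proportion and dominated convergence. No central limit theorem, Stirling formula or linearization of the estimator is needed.

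*Key words*: Efficiency scores; Partial frontiers; Conditional quantiles; Asymptotic normality; Beta integral.

*JEL Classification*: C13, C14, D20.

## 1 Introduction and Basic Concepts

Efficiency analysis, in the tradition of Debreu (1951) and Farrell (1957), measures how far a firm could expand its outputs $y\in\mathbb R^q_+$, or contract its inputs $x\in\mathbb R^p_+$, without leaving the production set $\Psi$. This set is known only through an i.i.d. sample $(X_i,Y_i)$, $i=1,\dots,n$, of a random vector $(X,Y)$ with values in $\Psi$. An estimator that envelops the sample, such as the Free Disposal Hull (FDH), can be driven by a single observation. For this reason, Aragon, Daouia and Thomas-Agnan (2005) benchmark a single output against a conditional quantile, and Daouia and Simar (2004) extend the construction to arbitrary $p$ and $q$.

With vector inequalities read componentwise, let $F_X(x)=\text{Prob}(X\le x)$ and $S_{Y|X}(y|x)=\text{Prob}(Y\ge y\mid X\le x)$, and let $\widehat S_{Y|X,n}$ be the empirical version of $S_{Y|X}$. The output score of order $\alpha$ and its estimator are

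$$\lambda_\alpha(x,y)=\sup\{\lambda\mid S_{Y|X}(\lambda y|x)>1-\alpha\},\qquad \widehat\lambda_{\alpha,n}(x,y)=\sup\{\lambda\mid \widehat S_{Y|X,n}(\lambda y|x)>1-\alpha\}.$$

The main result of Daouia and Simar (2004, Theorem 4.2), restated as Theorem 3.1 below, is the asymptotic normality of this estimator. Their proof follows Ghosh (1971). It applies the central limit theorem to a linear statistic, controls a local empirical increment by a second moment computation, and removes the remainder with Ghosh's lemma. Daouia, Florens and Simar (2008) later studied functional convergence of quantile frontiers.

The estimator is an ordinary sample quantile in a subsample of random size, so the classical proofs for quantiles can also be adapted to it. The shortest we know, going back to Smirnov (1949), turns the event of interest into a binomial event whose success probability varies with $n$. It then quotes a normal approximation: the Berry–Esseen theorem in Serfling (1980, Section 2.3.3), or the Lindeberg–Feller theorem in Swanson (2008). A second proof writes uniform order statistics as ratios of sums of exponential variables, and applies the central limit theorem and the delta method (Ferguson, 1996, Chapter 13). A third expands the density of the order statistic, and needs a continuous population density (Cramér, 1946, Section 28.5).

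The work closest to ours is Wakaki (2019), who treats ordinary quantiles of a continuous distribution by Laplace's approximation of the incomplete beta integral around its mode. We use the same integral and the same centering. In place of an approximation we use one exact identity, equation (3.2), which gives both the Gaussian limit and a dominating function. The derivative behind it is the one in the textbook proof of Pinsker's inequality (Cover and Thomas, 2006, Lemma 11.6.1). We also leave the normalizing constant as an integral, as is usual in proofs of posterior normality. These ingredients are all classical. Our contribution is to combine them into a proof of the Daouia–Simar theorem that quotes no normal approximation and has no stochastic remainder to control.

Section 2 derives the exact conditional distribution of the estimator, Section 3 proves the theorem, and Section 4 concludes. The Appendix, which the main proof does not use, covers the linear representation and the input orientation.

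## 2 Probabilistic Formulation and Exact Distribution

Fix $0<\alpha<1$ and a unit $(x,y)$ with $F_X(x)>0$ and $y\ne0$. We drop $(x,y)$ from the notation of the scores and put

$$\beta=1-\alpha,\qquad G(\lambda)=S_{Y|X}(\lambda y|x),$$

$$N=\#\{i\le n\mid X_i\le x\},\qquad B(\lambda)=\#\{i\le n\mid X_i\le x,\ Y_i\ge\lambda y\}.$$

Thus $\widehat S_{Y|X,n}(\lambda y|x)=B(\lambda)/N$. When $N=0$, the estimator may be given any value. The following lemma is the classical beta formula for an order statistic. It needs no regularity of $G$.

**Lemma 2.1.** *On $\{N\ge1\}$, let $k=\lfloor\beta N\rfloor$, $r=N-1$ and $w(u)=u^k(1-u)^{r-k}$. Then, for every real $\lambda$,*

$$\widehat\lambda_{\alpha,n}\ge\lambda\iff B(\lambda)>\beta N\iff B(\lambda)>k,\tag{2.1}$$

$$\text{Prob}(\widehat\lambda_{\alpha,n}\ge\lambda\mid N)=\int_0^{G(\lambda)}w(u)\,du\Big/\int_0^1w(u)\,du.\tag{2.2}$$

**Proof:** The function $B$ is integer valued, nonincreasing and left-continuous. It equals $N$ for $\lambda\le0$ and vanishes for large $\lambda$. Hence $\{\lambda\mid B(\lambda)>\beta N\}$ is a closed half-line with right endpoint $\widehat\lambda_{\alpha,n}$, which gives (2.1).

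Given $N$, the count $B(\lambda)$ is binomial with parameters $N$ and $G(\lambda)$. So the left side of (2.2) is $T(G(\lambda))$, where

$$T(u)=\sum_{j=k+1}^N\binom Nj u^j(1-u)^{N-j}.$$

The $j$-th term has derivative $N(b_{j-1}-b_j)$, where $b_j=\binom rj u^j(1-u)^{r-j}$ for $j\le r$ and $b_N=0$. The sum telescopes to $T'=Nb_k$, a constant multiple of $w$. Since $T(0)=0$ and $T(1)=1$, we obtain (2.2). $\square$

Note that $k=0$ as soon as $n(1-\alpha)<1$. By (2.1), $\widehat\lambda_{\alpha,n}$ is then equal to the FDH score $\sup\{\lambda\mid B(\lambda)>0\}$. This gives at once Lemma 4.1 of Daouia and Simar (2004), through which they transfer the Weibull limit of the FDH score to orders tending rapidly to one.

## 3 Asymptotic Normality of the Nonparametric Estimator

**Theorem 3.1** (Daouia and Simar, 2004). *Fix $0<\alpha<1$ and $(x,y)\in\Psi$ with $F_X(x)>0$. If $G$ has a derivative $G'(\lambda_\alpha)<0$ at the point $\lambda_\alpha$, then, as $n\to\infty$,*

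$$\sqrt n\,(\widehat\lambda_{\alpha,n}-\lambda_\alpha)\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2),\qquad\text{where}\quad \sigma^2=\frac{\alpha(1-\alpha)}{[G'(\lambda_\alpha)]^2F_X(x)}.$$

The hypothesis excludes $y=0$, for which $G$ is constant. It also gives $G(\lambda_\alpha)=\beta$, because $G$ is continuous at $\lambda_\alpha$, exceeds $\beta$ on its left, and is at most $\beta$ on its right.

**Proof:** Almost surely, $N/n\to F_X(x)>0$. Fix a sample path on which this holds, and put $m=k/r$. Since $|k-\beta r|<1$, we have $|m-\beta|<1/r$. In particular, $0<m<1$ for large $n$.

Substitute $u=m+z/\sqrt r$ in (2.2). Set $h_n(z)=w(u)/w(m)$ if $0<u<1$, and $h_n(z)=0$ otherwise. For any real $t$, we get

$$\text{Prob}\left(\sqrt n(\widehat\lambda_{\alpha,n}-\lambda_\alpha)\ge t\mid N\right)=\int_{-\infty}^{z_n}h_n(z)\,dz\Big/\int_{-\infty}^{\infty}h_n(z)\,dz,\tag{3.1}$$

where, by the definition of the derivative,

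$$z_n=\sqrt r\,\left[G(\lambda_\alpha+t/\sqrt n)-m\right]\longrightarrow t\,G'(\lambda_\alpha)\sqrt{F_X(x)}.$$

Now $h_n(0)=1$ and, for $0<u<1$,

$$\frac{d}{dz}\log h_n(z)=\frac{k-ru}{\sqrt r\,u(1-u)}=-\frac{z}{u(1-u)}.$$

Cauchy's mean value theorem, applied to $\log h_n(z)$ and $z^2/2$, therefore yields

$$h_n(z)=\exp\left(-\frac{z^2}{2v(1-v)}\right)\quad\text{for some } v \text{ between } m \text{ and } u.\tag{3.2}$$

Since $v(1-v)\le1/4$, we have $h_n(z)\le e^{-2z^2}$ on the whole line. For fixed $z$, both $m$ and $u$ tend to $\beta$, so $h_n(z)\to e^{-z^2/(2\alpha\beta)}$. By dominated convergence, (3.1) tends to

$$\Phi\left(t\,G'(\lambda_\alpha)\sqrt{F_X(x)/(\alpha\beta)}\right)=1-\Phi(t/\sigma),$$

where $\Phi$ is the standard normal distribution function. This holds on almost every path, and (3.1) lies in $[0,1]$. Taking expectations completes the proof. $\square$

Note that the original proof and Smirnov's method also start from (2.1). The former continues with a central limit theorem, a second moment computation and Ghosh's lemma. The latter is brief once a central limit theorem for triangular arrays is granted, but that theorem is what produces the normal law. In both cases, the two displays ending with (3.2) take the place of these tools. The function $G$ enters only through the endpoint $z_n$, which explains why a derivative at one point is enough.

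## 4 Conclusions

For i.i.d. data, a fixed unit and a fixed order $0<\alpha<1$, we have proved the asymptotic normality of the $\alpha$-quantile efficiency score under exactly the assumptions of Daouia and Simar (2004). The proof consists of the beta formula for an order statistic and one application of the mean value theorem. The dimensions $p$ and $q$ play no role, and the random number of comparable firms is handled by conditioning.

## Appendix: Linear representation and input-oriented scores

### A Linear Representation

The original proof gives a Bahadur-type representation along the way. Although Theorem 3.1 does not need it, we recover it here. The argument is a shortened form of that of Ghosh (1971). Working with counts reduces the second moment computation to the variance of a binomial variable, and a finite grid replaces his lemma.

**Proposition A.1.** *Under the assumptions of Theorem 3.1, put $a=-G'(\lambda_\alpha)F_X(x)>0$ and*

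$$V_n=\sqrt n\,(\widehat\lambda_{\alpha,n}-\lambda_\alpha),\qquad W_n=\frac{B(\lambda_\alpha)-\beta N}{a\sqrt n}.$$

*Then $V_n-W_n\xrightarrow{p}0$.*

**Proof:** Let $D_n(t)=[B(\lambda_\alpha)-B(\lambda_\alpha+t/\sqrt n)]/(a\sqrt n)$. On $\{N\ge1\}$, (2.1) reads

$$V_n\ge t\iff W_n>D_n(t).\tag{A.1}$$

For fixed $t$, we have $E[D_n(t)]\to t$. Up to sign, the numerator of $D_n(t)$ is binomial with mean $O(\sqrt n)$, hence with variance $O(\sqrt n)$. So $D_n(t)\xrightarrow{p}t$.

Fix $\varepsilon>0$ and an integer $J\ge1$. Suppose that $N\ge1$, that $|W_n|\le J\varepsilon$, and that $|D_n(j\varepsilon)-j\varepsilon|<\varepsilon$ for all integers $|j|\le J+2$. For $j=\lfloor W_n/\varepsilon\rfloor$, we then have

$$D_n((j-1)\varepsilon)<W_n<D_n((j+2)\varepsilon).$$

By (A.1), $(j-1)\varepsilon\le V_n<(j+2)\varepsilon$, and so $|V_n-W_n|<2\varepsilon$. Since $E[W_n^2]=\alpha\beta E[N]/(a^2n)=\sigma^2$, Chebyshev's inequality gives

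$$\limsup_{n\to\infty}\text{Prob}(|V_n-W_n|\ge2\varepsilon)\le\sigma^2/(J\varepsilon)^2.$$

It remains to let $J\to\infty$. $\square$

The variable $W_n$ is a normalized sum of bounded, centered, i.i.d. terms. Joint normality at finitely many units, each satisfying the assumptions of Theorem 3.1, therefore follows from the multivariate central limit theorem.

### B Input-Oriented Scores

Let $S_Y(y)=\text{Prob}(Y\ge y)$, $K(\theta)=\text{Prob}(X\le\theta x\mid Y\ge y)$, and

$$M=\#\{i\le n\mid Y_i\ge y\},\qquad A(\theta)=\#\{i\le n\mid Y_i\ge y,\ X_i\le\theta x\}.$$

The input score is $\theta_\alpha=\inf\{\theta\mid K(\theta)>\beta\}$. Its estimator is $\widehat\theta_{\alpha,n}=\inf\{\theta\mid A(\theta)>\beta M\}$, with $\inf\emptyset=+\infty$.

**Corollary B.1.** *Fix $0<\alpha<1$ and $(x,y)\in\Psi$ with $S_Y(y)>0$. If $K$ has a derivative $K'(\theta_\alpha)>0$ at $\theta_\alpha$, then*

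$$\sqrt n\,(\widehat\theta_{\alpha,n}-\theta_\alpha)=\frac{\beta M-A(\theta_\alpha)}{\sqrt n\,K'(\theta_\alpha)S_Y(y)}+o_p(1)\xrightarrow{\mathcal L}\mathcal N\left(0,\frac{\alpha(1-\alpha)}{[K'(\theta_\alpha)]^2S_Y(y)}\right).$$

**Proof:** The function $A$ is nondecreasing and right-continuous, so $-\widehat\theta_{\alpha,n}\ge\lambda$ if and only if $A(-\lambda)>\beta M$. Given $M$, the count $A(-\lambda)$ is binomial with parameters $M$ and $K(-\lambda)$. Continuity gives $K(\theta_\alpha)=\beta$. The proofs of (2.2), Theorem 3.1 and Proposition A.1 thus apply with $N$, $F_X(x)$, $B(\lambda)$, $G(\lambda)$, $\lambda_\alpha$ and $\widehat\lambda_{\alpha,n}$ replaced by $M$, $S_Y(y)$, $A(-\lambda)$, $K(-\lambda)$, $-\theta_\alpha$ and $-\widehat\theta_{\alpha,n}$. $\square$
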